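\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem*{Asymptotics}{Asymptotics}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pen}{pen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathcal{E}}

\title{Minimax behavior of the penalized least squares trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed design regression with a squared seminorm penalty, the trade-off of a function is its squared error plus its penalty. We ask whether some estimator keeps the trade-off closer to its noiseless minimum than penalized least squares does. For every seminorm, tuning parameter, sample size and centered noise law with finite variance, we show that penalized least squares is minimax for the excess trade-off up to the factor $2+2\sqrt{1+\pi^2/6}=5.25\ldots$, even against estimators that know the noise law. This factor cannot be lowered. For Gaussian noise, the best factor is $2$. For general convex penalties, no distribution-free factor exists.
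\end{abstract}

\section{Introduction}

We observe
\[
Y_i=f^0(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
at fixed design points, where $f^0$ belongs to a linear space $\mathcal F$ carrying a seminorm $\I$. Unless stated otherwise, all we require of the noise vector $\epsilon$ is that it has mean zero and finite second moments. Its coordinates may be dependent.

We assume that every vector in $\R^n$ is interpolated by some member of $\mathcal F$, and we identify functions with their values at the design points. The seminorm of a vector is the infimum of $\I$ over its interpolants. Write $|\cdot|$ for the Euclidean norm and $\|u\|_n^2:=|u|^2/n$. For $\lambda>0$, the penalized least squares estimator and the trade-off are
\[
\hat f:=\argmin_f\big\{\|Y-f\|_n^2+\lambda^2\I^2(f)\big\},\qquad
\tau^2(f):=\|f-f^0\|_n^2+\lambda^2\I^2(f).
\]

For Gaussian noise, Muro and van de Geer (2015) prove that $\tau(\hat f)$ concentrates. Under further conditions, they show that it has the order of the noiseless minimum $R_{min}:=\min_f\tau(f)$. Related concentration results are in van de Geer and Wainwright (2017) and Bellec (2017). These papers do not compare $\tau(\hat f)$ with the trade-off of other estimators. Could another estimator imitate the noiseless minimizer much better?

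To make the question precise, define for an estimator $\tilde f$
\[
\Ex(\tilde f):=\tau^2(\tilde f)-R_{min}^2,\qquad
\Delta(\tilde f):=\sup_{f^0\in\R^n}\E\,\Ex(\tilde f),\qquad
\Delta_*:=\inf_{\tilde f}\Delta(\tilde f).
\]
The supremum is unrestricted because, as in Muro and van de Geer (2015), no bound on $\I(f^0)$ is known. Thus $\Delta(\tilde f)$ is the smallest remainder $r$ for which the oracle inequality $\E\tau^2(\tilde f)\le\min_f\tau^2(f)+r$ holds for all $f^0$. The noise law is held fixed, and the estimators in the infimum may depend on it.

For the loss $\|f-f^0\|_n^2$, Chatterjee (2014) shows that constrained least squares can be far from minimax, although it is admissible up to a constant. Chen, Guntuboyina and Zhang (2017) extend the latter statement to convex penalties. The loss $\Ex$ is of a different kind: it is the optimality gap of a stochastic program, and $\hat f$ is its sample average solution. Admissibility of such solutions under Gaussian noise is studied by Basu, Nguyen and Sun (2021). Local minimax theory for smooth programs is developed by Duchi and Ruan (2021) and Jiang and Pananjady (2026).

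Two results are closest to ours. For quadratic $\I^2$, the loss is a quadratic form in a location problem, and exact minimaxity of $\hat f$ is classical in nature (Girshick and Savage, 1951). For linear objectives in a Gaussian model, Yang and Yuan (2026, Proposition 2.1) show that the sample average solution is globally minimax up to universal constants. For a general seminorm and a general noise law, neither the invariance of the first setting nor the Gaussian structure of the second is available.

We prove that nevertheless $\Delta(\hat f)\le K\Delta_*$ always holds, and that $K$ is the best constant, where
\[
\zeta:=\frac{\pi^2}{6},\qquad s:=\frac1{\sqrt{1+\zeta}}=0.614\ldots,\qquad K:=2+\frac2s=5.252\ldots
\]
Our priors are convolution powers of the noise law. It is known that these have linear posterior means (Diaconis and Ylvisaker, 1985). It is also known that the bias of a sample average optimal value decreases with the sample size (Mak, Morton and Wood, 1999). We observe that, for a squared seminorm, each decrement of this bias is a rescaled Bayes risk, and that the scaling factors are summable.

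Some further notation is needed. The largest covariance penalty of $\hat f$, in the terminology of Efron (2004), and its mean squared trade-off under pure noise are
\[
\Omega:=\sup_{f^0}\frac2n\,\E\langle\epsilon,\hat f\rangle,\qquad
W^2:=\E\,\tau^2(\hat f)\ \text{ at } f^0=0 .
\]
For differentiable $h$, we write $D_h(y,z):=h(y)-h(z)-\langle\nabla h(z),y-z\rangle$. The coordinate vectors are $e_1,e_2,\dots$

\subsection{Organization of the paper}

Section \ref{S:main} states the results, Section \ref{S:ex} applies them to Sobolev and total variation penalties, and Section \ref{S:concl} concludes. The proofs are in Section \ref{S:proofs}. The appendix collects the facts from convex analysis that we use.

\section{Optimality of $\tau(\hat f)$}

\subsection{Main results}\label{S:main}

The first theorem needs no condition on the seminorm or on the tuning parameter.

\begin{Theorem}\label{T1}
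For every $n$, $\I$, $\lambda>0$ and every centered noise law with finite second moments,
\[
\Delta_*\le\Delta(\hat f)\le\Omega\le\Big(2+2\sqrt{1+\pi^2/6}\Big)\Delta_* .
\]
Moreover, $W^2\le(\pi^2/6)\Delta_*$.
\end{Theorem}

\begin{Asymptotics}
Along any sequence of problems, $\Delta(\hat f)$, $\Delta_*$ and $\Omega$ have the same order. Knowledge of the noise law therefore never improves the rate, however irregular that law may be.
\end{Asymptotics}

The constant is exact, already under the Gauss--Markov assumptions.

\begin{Theorem}\label{T2}
For every $K'<K$ and $\lambda>0$, there are an $n$, a norm $\I$ on $\R^n$ and a bounded symmetric noise vector with identity covariance such that $\Delta(\hat f)>K'\Delta_*$.
\end{Theorem}

We can also determine the constant in the Gaussian model.

\begin{Theorem}\label{T3}
If $\epsilon$ is Gaussian, then $\Delta(\hat f)\le\Omega\le2\Delta_*$. For every $K'<2$ and $\lambda>0$, there are an $n$ and a norm $\I$ on $\R^n$ such that $\Delta(\hat f)>K'\Delta_*$ under standard Gaussian noise.
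\end{Theorem}

The next result shows that one may give up either the squared seminorm or the Gaussian law, but not both.

\begin{Theorem}\label{T4}
In the definitions of $\hat f$ and $\tau$, replace $\lambda^2\I^2$ by a proper closed convex function $\pen:\R^n\to[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\epsilon$ is Gaussian, then $\Delta(\hat f)\le3.68\,\Delta_*$.
\item[(ii)] For every $n\ge5$, there are an even penalty and a bounded symmetric noise vector with identity covariance such that $\Delta(\hat f)>\frac18(\sqrt n-2)\Delta_*$.
\end{enumerate}
\end{Theorem}

We return to squared seminorms. For some of them $\Delta_*$ is large (Example \ref{E2}), and one then allows a larger penalty on the right-hand side of the oracle inequality. Under Gaussian noise, $\hat f$ is optimal for this criterion too. The upper bound below follows from the usual basic inequality. The point is that it is matched for every seminorm, with no entropy condition.

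\begin{Theorem}\label{T5}
Let $\epsilon$ be Gaussian. The inequality
\begin{equation}\label{oracle}
\E\tau^2(\tilde f)\le\min_f\big\{\|f-f^0\|_n^2+2\lambda^2\I^2(f)\big\}+r\qquad\text{for all }f^0
\end{equation}
holds for $\tilde f=\hat f$ with $r=5W^2$. No estimator satisfies it with $r<W^2/12$.
\end{Theorem}

\begin{Remark}\label{R1}
At $f^0=0$, we have $\tau(\hat f)=\sup\{\langle\epsilon,f\rangle/n:\tau(f)\le1\}$. Suppose that the noise is standard Gaussian and that Condition 1 of Muro and van de Geer (2015) holds at $f^0=0$ with entropy exponent $\alpha$. Their Lemma 4 and the equivalence of Gaussian moments then give $W^2\asymp1/(n\lambda^\alpha)$. For their choice of $\lambda$, this is $n^{-2/(2+\alpha)}$.
\end{Remark}

\subsection{Examples}\label{S:ex}

\begin{Example}
Let $\I(f)=(\int_0^1|f^{(m)}|^p)^{1/p}$ with $1<p\le2$. The inequality
\[
\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2
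\]
(Ball, Carlen and Lieb, 1994) passes to the function $\Psi$ in \eqref{PsiPhi} below. By conjugation, $D_\Phi(y,z)\le\Phi(y-z)/(p-1)$. Hence \eqref{Breg} and Theorem \ref{T1} give, for every noise law,
\[
\frac6{\pi^2}W^2\le\Delta_*\le\Delta(\hat f)\le\frac{W^2}{p-1}.
\]
For fixed $p$, the minimax excess trade-off is thus of the order of the trade-off under pure noise. These outer bounds separate as $p\downarrow1$, but $\Delta(\hat f)/\Delta_*$ stays below $K$.
\end{Example}

\begin{Example}\label{E2}
Let $\I(f)=\sum_{i=2}^n|f(x_i)-f(x_{i-1})|$, with standard Gaussian noise. On the open cone of data for which $\hat f$ is strictly increasing, $\hat f$ is linear with matrix $(\mathrm{Id}+n\lambda^2vv^T)^{-1}$, where $v=e_n-e_1$. Sending $f^0$ to infinity inside this cone gives $\Delta(\hat f)\ge1-1/n$. By Theorem \ref{T1}, no estimator has uniformly vanishing excess trade-off. Here Theorem \ref{T5} is the informative statement. In the setting of Remark \ref{R1}, with $\alpha=1$ and $\lambda\asymp n^{-1/3}$, the best remainder in \eqref{oracle} has order $n^{-2/3}$.
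\end{Example}

\subsection{Conclusions}\label{S:concl}

Measured by its own trade-off, penalized least squares with a squared seminorm cannot be beaten in the worst case by more than the factor $K$. The property responsible is homogeneity of degree two, which lets a bound at one noise level be used at all others. Our statements concern $\tau^2$, and not the error $\|\hat f-f^0\|_n^2$ alone. The noise in Theorem \ref{T2} has uncorrelated but dependent coordinates. For independent errors, we only know that the best constant lies in $[2,K]$.

\section{Proofs}\label{S:proofs}

The upper bounds on $\Delta(\hat f)$ come from the Bayes bound in Section \ref{S:p1}. The longer Section \ref{S:p2} constructs the extremal norm. Throughout, let
\begin{equation}\label{PsiPhi}
\Psi(f):=|f|^2+n\lambda^2\I^2(f),\qquad \Phi(y):=\max_f\{2\langle y,f\rangle-\Psi(f)\},
\end{equation}
and let $\hat f(y)$ be the maximizer, so that $\hat f=\hat f(Y)$. By Lemma \ref{LA}, $\Phi$ is convex, $\nabla\Phi(y)=2\hat f(y)$ and $D_\Phi(y,z)\le|y-z|^2$. Also $\Phi(ty)=t^2\Phi(y)$. Expanding the square gives
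\begin{equation}\label{Breg}
n\Ex(f)=\Psi(f)-2\langle f^0,f\rangle+\Phi(f^0),\qquad n\Ex(\hat f(z))=D_\Phi(f^0,z).
\end{equation}
In particular, $nW^2=\E D_\Phi(0,\epsilon)=\E\Phi(\epsilon)$. We put $\rho:=n\Delta_*$.

\subsection{Proof of Theorem \ref{T1}}\label{S:p1}

\begin{Lemma}\label{LBayes}
Let $f^0$ be random, square integrable and independent of $\epsilon$, and let $\mu:=\E[f^0\mid Y]$. Every estimator satisfies $n\E\,\Ex(\tilde f)\ge\E\Phi(f^0)-\E\Phi(\mu)$. Hence $\E\Phi(f^0)-\E\Phi(\mu)\le\rho$.
\end{Lemma}

\begin{proof}
Condition on $Y$, and on the auxiliary randomness of $\tilde f$ if there is any. By \eqref{Breg}, the conditional mean of $n\Ex(\tilde f)$ is $\Psi(\tilde f)-2\langle\mu,\tilde f\rangle+\E[\Phi(f^0)\mid Y]$. The first two terms add up to at least $-\Phi(\mu)$.
\end{proof}

Let $\epsilon^1,\epsilon^2,\dots$ be independent copies of $\epsilon$, and let $S_k:=\epsilon^1+\dots+\epsilon^k$.

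\begin{Lemma}\label{Lsplit}
For all $y\in\R^n$, $t>0$ and $k\ge1$,
\begin{align}
\E\Phi(y+tS_k)-\E\Phi\Big(y+\frac{kt}{k+1}S_{k+1}\Big)&\le\rho t^2,\label{split}\\
\E\Phi(y+t\epsilon)-\Phi(y)&\le\zeta\rho t^2.\label{dissolve}
\end{align}
\end{Lemma}

\begin{proof}
Take $f^0=y/t+S_k$ and $Y=y/t+S_{k+1}$. By exchangeability, $\mu=y/t+\frac k{k+1}S_{k+1}$. Multiplying the bound of Lemma \ref{LBayes} by $t^2$ gives \eqref{split}. With $t/k$ in place of $t$, it reads
\[
\E\Phi\Big(y+t\frac{S_k}k\Big)-\E\Phi\Big(y+t\frac{S_{k+1}}{k+1}\Big)\le\frac{\rho t^2}{k^2}.
\]
Sum over $k\ge1$. Since $0\le\E\Phi(y+tS_k/k)-\Phi(y)\le t^2\E|\epsilon|^2/k$, we obtain \eqref{dissolve}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $f^0$, and put $V(r):=\E\Phi(f^0+r\epsilon)$ and $\omega:=2\E\langle\epsilon,\hat f\rangle$. By \eqref{Breg}, Jensen's inequality and convexity,
\begin{equation}\label{tangent}
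n\E\,\Ex(\hat f)=V(0)-V(1)+\omega\le\omega\le\frac{V(r)-V(1)}{r-1}\qquad(r>1).
\end{equation}
The vector $\frac{1+s}2S_2$ is the midpoint of $\epsilon^1+s\epsilon^2$ and $s\epsilon^1+\epsilon^2$, which have the same law. We use \eqref{split} with $k=1$, then convexity, and then \eqref{dissolve} conditionally on $\epsilon^1$:
\begin{align*}
V(1+s)&\le\E\Phi\big(f^0+\tfrac{1+s}2S_2\big)+\rho(1+s)^2\\
&\le\E\Phi(f^0+\epsilon^1+s\epsilon^2)+\rho(1+s)^2\\
&\le V(1)+\rho\{\zeta s^2+(1+s)^2\}=V(1)+\rho Ks .
\end{align*}
By \eqref{tangent}, $\omega\le K\rho$. Taking suprema over $f^0$ proves the chain of inequalities. The bound on $W^2$ is \eqref{dissolve} with $y=0$ and $t=1$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{S:p2}

We first reduce the task to the construction of a convex function that need not be homogeneous.

\begin{Lemma}\label{Lreal}
Let $h:\R^m\to\R$ be even and strongly convex, with Lipschitz gradient, and equal to $c|y|^2-c'$ outside a bounded set. Let $\xi\in\R^m$ and $\xi_0\in\R$ be independent and centered, with $\E\xi_0^2=1$ and $\E|\xi|^2<\infty$. Suppose that $r_1,r_2>0$ satisfy the following.
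\begin{enumerate}
\item[(i)] We have $c\E|\xi|^2\le r_1$, and there is a Borel map $(t,x)\mapsto z_t(x)$ such that $\E D_h(y,z_t(y+t\xi))\le r_1t^2$ for all $y\in\R^m$ and $t>0$.
\item[(ii)] For some $u>0$, we have $\E D_h(0,u\xi)\ge r_2u^2$.
\end{enumerate}
Then for all $K'<r_2/r_1$ and $\lambda>0$, there is a norm on $\R^{m+1}$ for which $\Delta(\hat f)>K'\Delta_*$ under the noise $(\xi_0,\xi)$.
\end{Lemma}

If (i) and (ii) hold for $\xi$, they hold for $\sqrt m\,\xi$ with $r_1$ and $r_2$ both multiplied by $m$. The normalization of $\xi$ is therefore immaterial.

\begin{proof}
Write $h(y)=c|y|^2-c'+h_0(y)$, where $h_0$ has compact support. Define
\[
G(x,y):=Ax^2+x^2h(y/x)=(A-c')x^2+c|y|^2+x^2h_0(y/x),
\]
where the last term is zero for $x=0$. This term vanishes near every point $(0,y)$ with $y\ne0$. Its gradient is locally Lipschitz off the origin and homogeneous of degree one, hence Lipschitz. The $yy$ block of the Hessian of $G$ is uniformly positive definite almost everywhere, and $A$ enters only the $xx$ entry. So $G$ is strongly convex for large $A$. Fix such an $A$, and a $\Lambda$ with $D_G(p,q)\le\Lambda|p-q|^2$.

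For $L\ge1$, put $\Phi(x,y):=G(x/L,y)/(2\Lambda)$ and $\Psi(f):=\sup_p\{2\langle p,f\rangle-\Phi(p)\}$. By Lemma \ref{LA}(b), $\Psi-2|\cdot|^2$ is convex. It is also finite, even and homogeneous of degree two. Hence $\Psi-|\cdot|^2=n\lambda^2\I^2$ for a norm $\I$, with $n=m+1$. By biconjugation, \eqref{PsiPhi} holds for this norm.

Let the truth be $(x,y)$ and the data be $(X_0,X)$. Put $v:=|X_0|/L$. Let $Z:=vz_{1/v}(X/v)$ if $v>0$, and $Z:=X$ otherwise. The divergence $D_G((X_0/L,y),(X_0/L,Z))$ equals $v^2D_h(y/v,Z/v)$ in the first case and $c|\xi|^2$ in the second. By (i), its conditional mean given $X_0$ is at most $r_1$. For the estimator $\hat f(X_0,Z)$, equation \eqref{Breg}, Lemma \ref{LA}(c) and Minkowski's inequality now give
\[
2\Lambda n\Delta_*\le\big(\sqrt{r_1}+\sqrt\Lambda/L\big)^2 .
\]
On the other hand, the truth $(L/u,0)$ gives
\[
2\Lambda n\Delta(\hat f)\ge\E D_G\big((1/u,0),(1/u+\xi_0/L,\xi)\big).
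\]
By Fatou's lemma, the lower limit of the right-hand side as $L\to\infty$ is at least $u^{-2}\E D_h(0,u\xi)\ge r_2$. It remains to take $L$ large.
\end{proof}

We will take $\xi$ uniform on $\{\pm e_1,\dots,\pm e_m\}$. For large $m$, independent copies of $\xi$ typically occupy different coordinates, so \eqref{split} becomes a deterministic constraint. Call $(y,y')$ a \emph{split of height $t>0$} if, up to a common permutation and common sign changes,
\[
y=(\underbrace{t,\dots,t}_{k},0,w),\qquad y'=(\underbrace{t',\dots,t'}_{k+1},w),\qquad t'=\frac{kt}{k+1},
\]
for some $k\ge1$ and some vector $w$. Call a function \emph{symmetric} if it is invariant under permutations and sign changes. We need a symmetric convex function that loses at most $t^2$ in any split, vanishes at $e_1$, and rises with slope nearly $K$ beyond $e_1$. Its coefficients come from the next lemma.

\begin{Lemma}\label{Lcoef}
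For $k\ge1$, let $a_k:=k^2\sum_{j\ge k}j^{-2}$, $\beta_k:=a_{k+1}-a_k$, $\gamma_k:=a_k-k\beta_k$ and $\theta_k:=k^2/(k+1)^2$. Then $3\zeta-4=\beta_1\le\beta_2\le\dots\le1$. For all $j,k\ge1$,
\[
\gamma_j\ge0,\qquad k\beta_j+\gamma_j\le a_k,\qquad(1-\theta_k)a_k-\theta_k\beta_k=1 .
\]
In particular, $\beta_j+\gamma_j\le\zeta$, with equality for $j=1$.
\end{Lemma}

\begin{proof}
The function $w(x):=x/(1-e^{-x})=\frac x2+\frac x2\coth\frac x2$ is convex. Two integrations by parts give
\[
a_k=k^2\int_0^\infty e^{-kx}w(x)\,dx=k+\frac12+\int_0^\infty e^{-kx}w''(x)\,dx .
\]
So $a_k-k$ is positive, decreasing and convex. It follows that $\beta_k$ increases, that $\beta_k\le1$ and that $\gamma_k\ge0$. The line $k\mapsto k\beta_j+\gamma_j$ passes through two consecutive terms of the convex sequence $(a_k)$, and therefore lies below it. Finally, $a_k-\theta_ka_{k+1}=1$, $a_1=\zeta$ and $a_2=4\zeta-4$.
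\end{proof}

\begin{Lemma}\label{Lext}
For $m\ge2$ and $0<\eta<s$, there is a symmetric convex function $g$ on $\R^m$ such that
\begin{enumerate}
\item[(a)] $g(y)$ depends only on the numbers $\max(|y_i|,\eta)$, and $0\le g(y)\le|y|^2+6|y|$;
\item[(b)] $g(e_1)=0$, and $g(ue_1)\ge K(u-1)-4\eta u$ for $u\ge1$;
\item[(c)] $g(y)\le g(y')+t^2$ for every split of height $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $U(x):=(|x|-\eta)_+^2-(|x|-s)_+^2$, which is convex, and let $b:=2s-s^2$. For $x\ge0$,
\begin{equation}\label{U}
2(s-\eta)x-s^2+\eta^2\le U(x)\le\min(x^2,2sx).
\end{equation}
For $x\ge s$, the first inequality is an equality, and $U(x)\le2sx-s^2$. Let $v_1\ge\dots\ge v_m$ be the ordered values of $U(y_1),\dots,U(y_m)$. Define
\begin{align*}
P(y)&:=(K-4\eta)\|y\|_\infty-K,\\
F_0(y)&:=\sum_{i\ge1}v_i-b,\\
F_j(y)&:=\zeta(v_1-b)+\gamma_jv_2+\beta_j\sum_{i\ge2}v_i\qquad(1\le j\le m),
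\end{align*}
and $g:=\max\{0,P,F_0,F_1,\dots,F_m\}$.

In $F_j$, the weights of $v_1,v_2,\dots$ are nonnegative and nonincreasing. So $F_j$ is a maximum, over permutations, of convex functions, and $g$ is convex. With $d_j:=\zeta-\beta_j$, Lemma \ref{Lcoef} gives
\begin{equation}\label{Fj}
F_j=\beta_jF_0+d_j(v_1-b)+\gamma_jv_2,\qquad\gamma_j\le d_j,\qquad0.6\le d_j\le0.75 .
\end{equation}
Properties (a) and (b) follow from \eqref{U}, \eqref{Fj}, $U(1)\le b$, and the fact that $P<0$ when $\|y\|_\infty\le1$.

For (c), we may assume by symmetry and continuity that $w\ge0$ and that no entry of $w$ equals $t$. The function $x^2-U(x)$ is convex, even and zero at the origin. Together with \eqref{U}, this gives
\begin{equation}\label{drop}
kU(t)-(k+1)U(t')\le\min\Big\{\frac{kt^2}{k+1},s^2\Big\},\qquad U(t)-U(t')\le(1-\theta_k)t^2 .
\end{equation}
In particular, $F_0(y)\le F_0(y')+\min(s,t)^2$.

Next consider $P$. It is unchanged by the split unless $\|y\|_\infty=t$. In that case we use that $y'$ has two entries at least $t/2$, so that
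\[
F_1(y')\ge\zeta\{2U(t/2)-b\}\ge\zeta\{2s(t-1)-s^2\}-4\eta t .
\]
The definitions of $s$ and $K$ give the identity
\[
\zeta\{2s(t-1)-s^2\}+t^2-K(t-1)=(t-1-s)^2 .
\]
Hence $P(y)\le F_1(y')+t^2$. It remains to show that $F_j(y)\le g(y')+t^2$ for $j\ge1$.

\emph{Case 1: at least two entries of $w$ exceed $t$.} Then $v_1$ and $v_2$ do not change, and the claim follows from \eqref{Fj} and the bound for $F_0$.

\emph{Case 2: exactly one entry of $w$ exceeds $t$.} Then $v_1$ does not change, and
\[
F_j(y)=\zeta(v_1-b)+(k\beta_j+\gamma_j)U(t)+\beta_j\sum_{i\ge k+2}v_i .
\]
By Lemma \ref{Lcoef}, $F_j(y)\le F_k(y)$ for $j<k$, so we may assume $j\ge k$. After the split, the second largest value is at least $U(t')$. Since $k/(k+1)=k(1-\theta_k)-\theta_k$, inequality \eqref{drop} gives
\[
\frac{F_j(y)-F_j(y')}{t^2}\le(1-\theta_k)(k\beta_j+\gamma_j)-\theta_k\beta_j\le(1-\theta_k)a_k-\theta_k\beta_k=1 .
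\]

\emph{Case 3: no entry of $w$ exceeds $t$, and $k=1$.} Each of $v_1$ and $v_1+v_2$ drops by at most $U(t)-U(t/2)\le3t^2/4$. By \eqref{Fj},
\[
F_j(y)-F_j(y')\le\Big(\frac{\beta_j}2+\frac{3d_j}4\Big)t^2=\frac{3\zeta-\beta_j}4\,t^2\le t^2 .
\]

\emph{Case 4: no entry of $w$ exceeds $t$, and $k\ge2$.} Then $v_1=v_2=U(t)$. Since $\beta_jF_0(y')\le g(y')$, we get from \eqref{Fj} that
\[
F_j(y)-g(y')\le\beta_j\min(s,t)^2+d_j\{2U(t)-b\}.
\]
For $t\le s$, this is at most $t^2$, because $2s^2<b$. For $t>s$, subtract $t^2$ and maximize over $t$:
\[
\beta_js^2+d_j(4st-2s-s^2)-t^2\le d_js^2\Big(\frac\zeta{d_j}+4d_j-K\Big)<0 .
\]
The last step holds because the convex function $\zeta/d+4d$ is below $5.2$ at $d=0.6$ and at $d=0.75$.
\end{proof}

We now smooth $g$ and make it quadratic at infinity. Let $\chi(x):=\int_0^1(x-r)_+\,dr$, so that $0\le\chi'\le1$ and $0\le\chi''\le1$.

\begin{Lemma}\label{Lsmooth}
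Let $0<\delta<1/2$, $\eta:=\delta^2$ and $B:=7/\delta$. There is a $\Lambda$, depending only on $\delta$, such that for every $m\ge2$ some symmetric strongly convex $h$ on $\R^m$ has the following properties.
\begin{enumerate}
\item[(a)] The gradient of $h$ is $2\Lambda$-Lipschitz, and $h(y)=(1+2\delta)|y|^2-5/2$ for $|y|\ge B$.
\item[(b)] $h(y)\le h(y')+(1+3\delta)t^2$ for every split of height $t\ge\eta/2$.
\item[(c)] $D_h(y,y\pm te_i)\le(1+3\delta)t^2$ whenever $t>0$ and $|y_i|+t\le\eta$.
\item[(d)] $D_h(0,(1+\delta)e_1)\ge K-7\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take $g$ from Lemma \ref{Lext}, and let $\bar g(y):=\min_z\{g(z)+T|y-z|^2\}$. Then $\bar g$ is symmetric and convex, and $0\le\bar g\le g$. Its gradient is $2T$-Lipschitz and vanishes at the origin. On the ball $|y|\le B$, the subgradients of $g$ have norm at most $(B+1)(B+7)$, by Lemma \ref{Lext}(a). We can therefore choose $T$, depending only on $\delta$, such that $g-\bar g\le\delta\eta^2/4$ on this ball. If $|y_i|\le\eta$, the minimum defining $\bar g(y)$ is attained with $z_i=y_i$. So $\bar g$ is constant in $y_i$ on $[-\eta,\eta]$.

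Put $q(y):=(1+\delta)|y|^2-2$, so that $g\le q-1$ for $|y|\ge B$. Define
\[
h_1:=\int_0^1\max\{\bar g,q-r\}\,dr=\bar g+\chi(q-\bar g),\qquad h:=h_1+\delta|\cdot|^2 .
\]
The first formula shows that $h_1$ is convex and equals $q-1/2$ for $|y|\ge B$. The second bounds the Lipschitz constant of $\nabla h_1$ on the ball in terms of $\delta$. This proves (a).

Everywhere, $\max\{\bar g,q-r\}$ lies below $\max\{g,q-r\}$ by at most $\delta\eta^2/4$. The latter function loses at most $(1+\delta)t^2$ in a split, and $|\cdot|^2$ loses at most $t^2$. This gives (b).

On the segment in (c), $\bar g$ is constant. The second derivative of $h$ along it is at most $2(1+2\delta)+4(1+\delta)^2\eta^2\le2(1+3\delta)$, which proves (c).

Finally, let $u:=1+\delta$. We have $h_1(0)=h_1(e_1)=0$ and $h_1(ue_1)\ge K\delta-7\delta^2$. By convexity, $\partial_1h_1(ue_1)\ge h_1(ue_1)/\delta$. Hence
\[
D_h(0,ue_1)\ge u\,\partial_1h_1(ue_1)-h_1(ue_1)\ge h_1(ue_1)/\delta\ge K-7\delta.\qedhere
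\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $h$ from Lemma \ref{Lsmooth}, and let $\xi=\pm e_J$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Condition (ii) of Lemma \ref{Lreal} holds with $r_2=(K-7\delta)/(1+\delta)^2$. We verify condition (i) with
\[
r_1=(1+3\delta)^2+C_\delta/m,
\]
where $C_\delta$ depends only on $\delta$. Write $X=y+t\xi$ and $z=z_t(X)$.

\emph{Small noise: $t<\eta/2$.} Take $z=X$. If $|y|\ge B+1$, then $D_h(y,z)=(1+2\delta)t^2$. Otherwise, the event $|y_J|>\eta/2$ has probability at most $4(B+1)^2/(\eta^2m)$. On this event $D_h(y,z)\le\Lambda t^2$, and off it Lemma \ref{Lsmooth}(c) applies.

\emph{Large noise: $t\ge\eta/2$.} If $|X|>B+t$, take $z=X$. Then $|y|>B$, and again $D_h(y,z)=(1+2\delta)t^2$.

If $|X|\le B+t$, then $|X|$ and $|y|$ are at most $Nt$, where $N:=2+2B/\eta$. Fix $\nu\in(0,1/2]$, depending only on $\delta$, with $2\nu N\sqrt\Lambda\le\delta$. The coordinates that look like a noise spike are
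\[
\mathcal A:=\big\{i:\big||X_i|-t\big|\le\nu t\big\},\qquad\#\mathcal A\le4N^2 .
\]
We shrink these and keep the others:
\[
z_i:=\Big(1-\frac1{\#\mathcal A}\Big)t\sign(X_i)\quad(i\in\mathcal A),\qquad z_i:=X_i\quad(i\notin\mathcal A).
\]
Since $|z|\le2|X|$, we have $D_h(y,z)\le9\Lambda N^2t^2$. We use this bound on the event $\{|X|\le B+t,\ |y_J|>\nu t\}$, whose probability is at most $N^2/(\nu^2m)$.

Suppose instead that $|X|\le B+t$ and $|y_J|\le\nu t$, so that $J\in\mathcal A$. Define $\bar y$ by $\bar y_J=0$, $\bar y_i=t\sign(X_i)$ for $i\in\mathcal A\setminus\{J\}$, and $\bar y_i=y_i$ elsewhere. Then $|y-\bar y|\le2\nu Nt$. Either $\bar y=z$, or $(\bar y,z)$ is a split of height $t$. By symmetry, $\sign(X_i)\partial_ih(z)$ is the same for all $i\in\mathcal A$, so $\langle\nabla h(z),\bar y-z\rangle=0$. Therefore
\[
D_h(\bar y,z)=h(\bar y)-h(z)\le(1+3\delta)t^2 .
\]
Lemma \ref{LA}(c) now gives $D_h(y,z)\le(\sqrt{1+3\delta}+\delta)^2t^2\le(1+3\delta)^2t^2$.

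This proves (i). Choosing $\delta$ small and then $m$ large makes $r_2/r_1>K'$. Lemma \ref{Lreal}, applied to $\sqrt m\,\xi$ and an independent random sign $\xi_0$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

For Gaussian noise, $S_k$ has the law of $\sqrt k\,\epsilon$. With $t=\sqrt{k+1}/k$, inequality \eqref{split} becomes
\[
V\big(\sqrt{1+1/k}\big)-V(1)\le\rho(k+1)/k^2 .
\]
Inserting this in \eqref{tangent} and letting $k\to\infty$ gives $\omega\le2\rho$.

For sharpness, we apply Lemma \ref{Lreal} with $\xi\sim\mathcal N(0,\mathrm{Id}/m)$, $0<\delta<1/2$ and
\[
h(y):=p(|y|^2)+\delta|y|^2,\qquad p(x):=\delta\chi((x-1)/\delta).
\]
Here $p=0$ on $[0,1]$, and $p(x)=x-1-\delta/2$ for $x\ge1+\delta$. So $D_h(0,z)\ge2$ whenever $|z|^2\ge1+\delta$. With $u^2=1+2\delta$, condition (ii) holds with an $r_2$ that tends to $2/(1+2\delta)$ as $m\to\infty$.

For (i), we use a shrinkage rule of James--Stein type. Let $X=y+t\xi$ and $z:=(1-\nu)X$, where $1-\nu:=(1-t^2/|X|^2)_+^{1/2}$. Direct expansion gives
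\[
D_h(y,z)=\{\delta+p'(|z|^2)\}|y-z|^2+\Gamma,\qquad\Gamma:=D_p(|y|^2,|z|^2).
\]
Since $0\le\nu\le\min(1,t^2/|X|^2)$, we have $\nu^2|X|^2\le\nu t^2$ and $\nu|y|\le t(1+|\xi|)$. If $e$ is a unit vector with $y=|y|e$, then
\[
|y-z|^2=|t\xi-\nu X|^2\le t^2\big\{|\xi|^2+(1-2|\xi|^2)_++2(1+|\xi|)|\langle\xi,e\rangle|\big\}.
\]
The mean of the right-hand side is $t^2(1+\mathcal O(m^{-1/2}))$.

Let $Q:=|X|^2-t^2-|y|^2$. Then $\E Q^2=(4t^2|y|^2+2t^4)/m$ and $|z|^2=(|y|^2+Q)_+$. Hence $\Gamma\le\min(|Q|,Q^2/\delta)$. If $|y|\le4(1+t)$, we use the second bound for $t\le1$ and the first for $t>1$. If $|y|>4(1+t)$, then $\Gamma\ne0$ forces $|z|<2$, hence $|Q|\ge|y|^2/2$, and so $\Gamma\le2Q^2/|y|^2$. In all cases, $\E\Gamma\le C_\delta t^2/\sqrt m$.

Thus (i) holds with an $r_1$ that tends to $1+\delta$. Choose $\delta$ small and $m$ large, and apply Lemma \ref{Lreal} to $\sqrt m\,\xi$ and a standard Gaussian $\xi_0$. \qed

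\subsection{Proof of Theorem \ref{T4}}

(i) Equation \eqref{Breg}, Lemma \ref{LBayes} and inequality \eqref{tangent} do not use homogeneity. They remain valid with $\Psi=|\cdot|^2+n\pen$. Let $\varphi:=(1+\sqrt5)/2$, and take as prior the law of $f^0+\sqrt\varphi\,\epsilon^1$. Since $\varphi^2=1+\varphi$, the posterior mean has the law of $f^0+\epsilon$. Hence $V(\sqrt\varphi)-V(1)\le\rho$, and $\omega\le\rho/(\sqrt\varphi-1)\le3.68\rho$.

(ii) We take $\epsilon=\pm e_J$ uniform on $\{\pm e_1,\dots,\pm e_n\}$. Multiplying the noise by $\sqrt n$ and replacing $\pen(f)$ by $n\pen(f/\sqrt n)$ then gives identity covariance without changing the comparison. Put $\eta:=n^{-1/2}$ and
\[
p_1(y):=\|y\|_\infty-1+2\eta,\qquad p_2(y):=\eta\|y\|_1,\qquad h:=\max(p_1,p_2).
\]
The convex conjugate $h^*$ is even, nonnegative and infinite outside the Euclidean unit ball. Let $\ell(v;y):=h^*(v)-\langle y,v\rangle+h(y)$, and for $\kappa>0$ let $n\pen(f):=2\kappa h^*(f/\kappa)$. Whenever $h^*(v)<\infty$,
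\[
\Big|\frac{n\Ex(\kappa v)}{2\kappa}-\ell(v;f^0)\Big|\le\frac\kappa2,\qquad\text{and}\qquad\ell(\hat f/\kappa;Y)\le\frac\kappa2 .
\]

Let $f^0=0$. The function $h$ is differentiable at $\epsilon$ with gradient $\epsilon$, so $\epsilon$ is the only zero of $\ell(\cdot\,;\epsilon)$. Thus $\hat f/\kappa\to\epsilon$ as $\kappa\to0$. By lower semicontinuity,
\[
\liminf_{\kappa\to0}\frac{n\Delta(\hat f)}{2\kappa}\ge h^*(e_1)=1-2\eta .
\]

Now define a competitor $\kappa v$. If $p_1(Y)>p_2(Y)+3\eta$, let $v:=\sign(Y_j)e_j$, where $j$ maximizes $|Y_j|$. Otherwise, let $v:=\eta\sign(Y)$. In both cases $\ell(v;Y)\le3\eta$, so
\[
\ell(v;f^0)\le3\eta+\{h(f^0)-h(Y)\}+\langle\epsilon,v\rangle .
\]
Each of the last two terms is at most $1$. Fix an index $i_0$ maximizing $|f^0_i|$. The term in braces is at most $\eta$ unless $J=i_0$. The last term is at most $\eta$ unless the first rule is used with $j=J$. This event implies $|f^0_J|>\eta\|f^0\|_1$, and so has probability at most $1/(n\eta)=\eta$. Hence $\E\ell(v;f^0)\le7\eta$ for every $f^0$, and $n\Delta_*/(2\kappa)\le7\eta+\kappa/2$. The claim follows for small $\kappa$. \qed

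\subsection{Proof of Theorem \ref{T5}}

The pair $(\hat f,\lambda\I(\hat f))$ is the projection of $(Y,0)$ onto the convex set $\{(f,a):a\ge\lambda\I(f)\}$, for the squared norm $\|f\|_n^2+a^2$. Fix $f$, and let $d$ be the distance from this pair to $(f,\lambda\I(f))$. Put $w^2:=\Phi(\epsilon)/n$. We have $\langle\epsilon,u\rangle^2\le\Phi(\epsilon)\Psi(u)$ for all $u$, and $\{\Psi(\hat f-f)/n\}^{1/2}\le d+2\lambda\I(f)$. The projection inequality therefore gives
\[
\tau^2(\hat f)\le\tau^2(f)-d^2+2w\{d+2\lambda\I(f)\}\le\tau^2(f)+\lambda^2\I^2(f)+5w^2 .
\]
Taking expectations proves the first claim.

Since $|f|^2+2n\lambda^2\I^2(f)\le2\Psi(f)$, the minimum in \eqref{oracle} is at most $R_{min}^2+\Phi(f^0)/(2n)$. Take as prior the law of $\epsilon^1/\sqrt2$. The posterior mean $Y/3$ has the law of $\epsilon/\sqrt6$. If \eqref{oracle} holds, Lemma \ref{LBayes} yields $W^2/2-W^2/6\le W^2/4+r$, that is, $r\ge W^2/12$. \qed

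\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ball, K., Carlen, E.\,A. and Lieb, E.\,H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115.
\item Basu, A., Nguyen, T. and Sun, A. (2021). Admissibility of solution estimators for stochastic optimization. \emph{SIAM J. Math. Data Sci.} 3. arXiv:1901.06976.
\item Bellec, P.\,C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.
\item Chen, X., Guntuboyina, A. and Zhang, Y. (2017). A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542.
\item Diaconis, P. and Ylvisaker, D. (1985). Quantifying prior opinion. In \emph{Bayesian Statistics 2}. North-Holland.
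\item Duchi, J.\,C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49.
\item Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99.
\item Girshick, M.\,A. and Savage, L.\,J. (1951). Bayes and minimax estimates for quadratic loss functions. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
\item Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
\item Mak, W.-K., Morton, D.\,P. and Wood, R.\,K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24.
\item Muro, A. and van de Geer, S. (2015). Concentration behavior of the penalized least squares estimator. arXiv:1511.08698.
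\item Rockafellar, R.\,T. and Wets, R.\,J.-B. (1998). \emph{Variational Analysis}. Springer.
\item van de Geer, S. and Wainwright, M.\,J. (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79. arXiv:1512.00677.
\item Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
\end{list}

\appendix
\section{Appendix}

\begin{Lemma}\label{LA}
\begin{enumerate}
\item[(a)] Let $g$ be proper, closed and convex. For $T>0$, the function $\min_z\{g(z)+T|y-z|^2\}$ is convex with $2T$-Lipschitz gradient. The function $\max_f\{2\langle y,f\rangle-|f|^2-g(f)\}$ is convex, and its gradient is $2$-Lipschitz and equal to twice the maximizer.
\item[(b)] Let $h$ be convex and differentiable with $D_h(y,z)\le\Lambda|y-z|^2$, or equivalently with $2\Lambda$-Lipschitz gradient. Then $\sup_y\{2\langle y,f\rangle-h(y)\}-|f|^2/\Lambda$ is convex in $f$.
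\item[(c)] For $h$ as in (b), $\sqrt{D_h(y,z)}\le\sqrt{D_h(\bar y,z)}+\sqrt\Lambda\,|y-\bar y|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a) and (b), see Rockafellar and Wets (1998, Theorem 2.26 and Proposition 12.60). For (c), put $F:=D_h(\cdot,z)$. For all $y$,
\[
0\le F(y)\le F(\bar y)+\langle\nabla F(\bar y),y-\bar y\rangle+\Lambda|y-\bar y|^2 .
\]
Minimizing the right-hand side over $y$ shows that $|\nabla F(\bar y)|^2\le4\Lambda F(\bar y)$. Inserting this bound in the display proves (c).
\end{proof}

\end{document}
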